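# An Approximation Scheme for Weighted Reordering Buffer Management with a Slightly Larger Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reordering buffer management with arbitrary color weights. A sequence of $n$ colored elements is permuted using a buffer of size $k$, and every switch to color $c$ in the output costs $w_c$. Im and Moseley gave a randomized $O(\log\log k\gamma)$-approximation, where $\gamma$ is the ratio of the largest weight to the smallest, and later improved it to $O(\log\log\log k\gamma)$. The published constant-factor bicriteria algorithms more than double the buffer.

Our main result is a deterministic algorithm that uses a buffer of size at most $(1+\delta)k$ and costs at most $1+\epsilon$ times the optimum for buffer size $k$. For fixed $\epsilon$ and $\delta$ it performs $n^{1+o(1)}$ arithmetic operations, whatever the weights. This remains true when $\epsilon$ and $\delta$ tend to zero slowly. We also obtain an algorithm that uses no extra space and, on every input sequence, is a $(1+\epsilon)$-approximation for all but a vanishing fraction of the buffer sizes in each range $[N,2N)$.

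## 1 Introduction

In reordering buffer management, $n$ colored elements pass through a buffer with room for $k$ of them. The buffer is used to bring elements of equal color together, and each maximal run of color $c$ in the output costs $w_c>0$. The problem is *unweighted* if all weights are equal and *weighted* otherwise. Räcke, Sohler and Westermann [17] introduced it as a model of context switching. It is NP-hard even in the unweighted case [3, 9].

For the unweighted case, Avigdor-Elgrabli and Rabani [5] found a constant-factor approximation, and Im and Moseley [13] obtained the ratio $66.0823$. The main theorem of [13] is a randomized $O(\log\log k\gamma)$-approximation for the weighted case. The same authors later reached $O(\log\log\log k\gamma)$ [14], the best published polynomial-time guarantee that we know of.

Another line of work gives the algorithm a larger buffer than the optimum. Englert and Westermann [10] obtain ratio $4$ with a buffer of size $4k$, even online. Chan et al. [9] obtain ratio $O(1/\delta)$ with a buffer of size $(2+\delta)k$ in the unweighted case. Barman, Chawla and Umboh [8] obtain ratio $9$ with a buffer of size $4k+1$ on tree metrics. This much extra space is a substantial advantage, since quadrupling the buffer can lower the optimum by a factor of $\Theta(\log k)$ [1, 10].

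**Results:** We show that the losses in cost and in space can both be made arbitrarily small. Let $\mathsf{OPT}_k$ be the optimal cost with buffer size $k$. Running times count arithmetic operations on rational numbers of polynomial length.

**THEOREM 1.1.** *For all $\epsilon,\delta\in(0,1/2]$, there is a deterministic algorithm for weighted reordering buffer management that finds a schedule of cost at most $(1+\epsilon)\mathsf{OPT}_k$ using a buffer of size $\lfloor(1+\delta)k\rfloor$. Its running time is*
$$n\cdot\exp\big((1/\delta)^{O(1/\epsilon)}(\log\log n)^4\big).$$

For example, $\epsilon=\delta=(\log\log n)^{-1/2}$ gives cost $(1+o(1))\mathsf{OPT}_k$ with a buffer of size $(1+o(1))k$ in time $n^{1+o(1)}$. For fixed $\epsilon$, the same running time permits $\delta=(\log n)^{-\Omega(\epsilon)}$. Such a small change in the buffer size rarely affects the optimum much, which leads to our second theorem.

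**THEOREM 1.2.** *There is a constant $c_0>0$ such that, for every fixed $\epsilon\in(0,1/2]$, some deterministic algorithm with running time $n^{1+o(1)}$ has the following properties. It never exceeds the given buffer size $k$. For every input sequence, all weights and every integer $1\le N\le n$, its cost is at most $(1+\epsilon)\mathsf{OPT}_k$ for all but $O_\epsilon(N/(\log n)^{c_0\epsilon})$ of the integers $k\in[N,2N)$.*

To our knowledge, both theorems are new even in the unweighted case. We do not obtain ratio $1+\epsilon$ for *every* $k$ without extra space. For the exceptional values of $k$, one can retain the guarantee of [14] by running both algorithms and keeping the cheaper schedule.

Our algorithm solves no linear program. It uses a dynamic program that remembers only a small random sample of the buffer space committed so far. Each part of the sample is drawn after the corresponding decision is made, so the dynamic program cannot profit from sampling errors. The randomness is then removed.

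Several ingredients come from earlier work. Ready times and the covering view of the problem are from [13]. Lemma 3.1 adapts the algorithm and analysis of [10]. Lemma 2.3 uses the rent rule of Young's Landlord algorithm, and Theorem 1.2 follows the idea of his loose competitiveness [19]. We also use shifting [12], the coarsening of load profiles from work on unsplittable flow [7], and pessimistic estimators [18]. Mean-preserving rounding of a state is a familiar device in stochastic control [15].

**Other Related Work:** Online, the optimal randomized competitive ratio in the unweighted case is $\Theta(\log\log k)$ [2, 6]. Randomized online algorithms for the weighted case are studied in [4]. Unsplittable flow on a path has a polynomial-time approximation scheme [11]. There the intervals that consume capacity are selected independently, whereas here a single decision affects many intervals.

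## 2 Preliminaries

Element $e_t$ arrives at time $t\in[1,n]$. As in [13], a schedule with buffer size $k$ outputs one element at each of the times $k+1,\dots,k+n$, and outputs no element before its arrival. We call such an output order *$k$-feasible*. Equivalently, the order can be produced by reading the input one element at a time, with at most $k$ elements stored just before each read.

We assume $1\le k\le n$ and $n\ge16$, and logarithms are to base 2. In Sections 2 and 3, $1/\epsilon$ and $1/\delta$ are integers with $\epsilon\le1/2$ and $\delta\le1/100$. We set $K=9k/\delta$.

### 2.1 Cut Set Formulation

Give the elements of color $c$ the *ranks* $1,\dots,n_c$ in order of arrival. When the color is understood, $a(i)$ is the arrival time of rank $i$.

A *cut set* $X$ specifies, for each color $c$, a set $X_c$ of ranks that contains $n_c$. Its cost is $w(X)=\sum_c w_c|X_c|$. Cutting after each of these ranks divides the colors into *batches*. If rank $i$ lies in a batch with last rank $j$, its *ready time* is
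$$r_X(i)=a(j)-(j-i)\ge a(i).$$
The element is *pending* at time $t$ if $a(i)\le t<r_X(i)$, and *waiting* if $a(i)\le t<a(j)$. Let $\mathrm{load}(X)$ be the largest number of elements pending at one time, and $\mathrm{bulk}(X)$ the largest number waiting at one time.

Since $a(j)-j$ is nondecreasing, adding cuts never increases the load. For the same reason, $r_X(i)$ is increasing in $i$. Hence **the pending elements of a color form a suffix of its arrived elements**.

**LEMMA 2.1.** *(a) A cut set $X$ of load $\kappa$ can be converted in time $O(n\log n)$ into a $\kappa$-feasible schedule of cost at most $w(X)$. (b) Some cut set has cost $\mathsf{OPT}_k$ and load at most $k$.*

*Proof.* (a) Starting at time $\kappa+1$, output the batches in order of the ready times of their first elements, each batch in rank order. Consider a batch whose first element has ready time $t+1$. At least $t-\kappa$ elements have ready time at most $t$, and they all belong to earlier batches. The batch therefore starts at time $t+1$ or later, so none of its elements is output before its ready time.

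(b) Take an optimal schedule. We may assume that it outputs each color in rank order. Cut at the last element of each run. No element is output before its ready time, and at least $t-k$ elements are output by time $t$. So at most $k$ elements are pending at time $t$. □

### 2.2 Useful Lemmas

We first shorten long stretches that are nearly monochromatic. Let $d=\lfloor\delta k\rfloor$. From left to right, divide the input into maximal *frames* in which all but at most $d$ elements have one color, called *dominant*. In each frame, delete all dominant elements after the first $2k+1$. The result is the *trimmed instance*.

**LEMMA 2.2.** *(a) Trimming does not increase $\mathsf{OPT}_k$.*

*(b) If $\kappa\le2k$, a $\kappa$-feasible schedule of the trimmed instance can be converted in linear time into a $(\kappa+d)$-feasible schedule of the original instance of no greater cost.*

*(c) In the trimmed instance, a cut set of load at most $k$ has bulk at most $K$, and its batches have size at most $K$.*

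*Proof.* Part (a) follows by deleting the same elements from an optimal schedule.

(b) Simulate the given schedule. Consider a frame that lost elements, and the moment just after a dominant element of this frame is first output. At most $\kappa$ elements are stored then. Since $2k+1>\kappa$, nothing beyond the frame's last retained dominant element has been read.

At this moment, read the rest of the original frame. Output its dominant elements as they are read, and store the others. Then resume the simulation, skipping reads and outputs that have already been performed. At most $d$ additional elements are stored, and the simulation catches up before the next frame is read. The output changes only by deletions and by insertions next to an element of the same color, so the cost does not increase.

(c) Fix a color $c$. By maximality, a frame together with the next element contains more than $\delta k$ elements of colors other than $c$. This remains true after trimming, because either none of those elements is deleted or $2k+1$ of them are retained. Thus a time window with at most $k$ elements of other colors meets at most $2/\delta+1$ frames. Trimmed frames have length at most $4k$, so the window has length at most $8k/\delta+4k$.

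Consider a batch with ranks $i,\dots,j$, where $j\ge i+k$. Rank $i$ is not pending at time $a(i+k)$, since otherwise $k+1$ elements would be pending. Hence $a(j)-(j-i)\le a(i+k)$. This says that the window $[a(i+k),a(j)]$ contains at most $k$ elements of other colors. All batches therefore have size at most $S=8k/\delta+5k$.

An element waiting at time $t$ has ready time greater than $t-S$. It is either pending at time $t-S$ or arrives during $(t-S,t]$. The bulk is thus at most $k+S\le K$. □

From now on we work with the trimmed instance, keeping $n$ as an upper bound on its length. Let $\mathsf{OPT}$ be its optimal cost for buffer size $k$, and let $X_0$ be the cut set from Lemma 2.1(b).

The next lemma computes deadlines that every solution using little space mostly respects.

**LEMMA 2.3.** *Consider at most $n$ requests with start times $s_i\in[1,n]$, positive heights $h_i$ and positive weights $w_i$, together with a capacity $U>0$. In time $O(n\log n)$ one can compute deadlines $d_i\in[s_i,n+1]$ with the following properties.*

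*(a) For every $t$, $\sum_{i:\,s_i\le t<d_i}h_i\le U$.*

*(b) If end times $f_i\le n+1$ satisfy $\sum_{i:\,s_i\le t<f_i}h_i\le U'$ for every $t$, then $\sum_{i:\,f_i>d_i}w_i\le (U'/U)\sum_i w_i$.*

*Proof.* At each time $t$, activate the requests that start at $t$. While the total active height exceeds $U$, raise a price continuously and let each active request pay at rate $h_i$. When request $i$ has paid $w_i$, deactivate it and set $d_i=t$. Requests that are never deactivated get $d_i=n+1$. A heap implements this process, and (a) is immediate.

If $\Lambda$ is the total price increase, then $U\Lambda\le\sum_iw_i$. A request with $f_i>d_i$ pays its whole weight at times in $[s_i,f_i)$. Together these requests pay at most $U'\Lambda$, which gives (b). □

## 3 Weighted Reordering Buffer with Extra Space

In this section we prove Theorem 1.1. We call the algorithm `Sample`.

### 3.1 Overview of the Algorithm and Analysis

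A dynamic program that scans the input cannot remember the state of every color. We therefore divide each color into *segments* that can be treated independently. All cuts in a segment are decided when its first element arrives. Afterwards, only their effect on future buffer space matters. We state the main lemmas here, give the exact definitions in Section 3.2, and prove the lemmas in Section 3.3.

**Segments.** We start from a crude cut set $A$, whose cuts are called *anchors*.

**LEMMA 3.1.** *We have $w(A)\le2\mathsf{OPT}$ and $\mathrm{bulk}(A)\le2K$.*

Around each anchor we find a window that no batch of a near-optimal solution spans. These windows bound the number of elements that the solution carries from one segment into the next. Once many more new elements have arrived, the carried elements can be ignored.

Segments must also be short, so that the algorithm does not commit too far ahead. Let $F_c(t)$ count the elements of color $c$ that arrive after time $t$ but whose segment has begun by time $t$.

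Each segment is further divided into small groups called *atoms*, and an atom of color $c$ has weight $w_c$. In the next lemma, for fixed $\epsilon$ and $\delta$, the parameter $C$ is $O((\log\log n)^2)$ and $\Gamma$ is polylogarithmic in $n$.

**LEMMA 3.2.** *For every $t$, $\sum_cF_c(t)\le Ck$. The total weight of the atoms is at most $2\Gamma\,\mathsf{OPT}$.*

**Plans.** A *plan* chooses atoms after which to cut. It gives each atom a *rectangle* that describes its use of the buffer, and this rectangle depends only on the choices in the atom's own segment. A plan is *timely* if its rectangles respect certain precomputed deadlines. The segments depend on an offset, for which we try all $1/\epsilon$ values.

**LEMMA 3.3.** *(a) Every plan $Y$ defines a cut set of the same cost and of load at most $(\mathrm{load}(Y)+\delta k)/(1-3\delta^2)$.*

*(b) For some offset, there is a timely plan $Y^*$ of cost at most $(1+4\epsilon)\mathsf{OPT}$ and load at most $(1+56\delta)k$.*

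**Checkpoints.** We assign atoms to the nodes of a binary tree over time, and write $W_v$ for the weight assigned to node $v$. Each node checks, at a few times, the space used by its own atoms and those of its ancestors. A node that fails a check is *overloaded*. It can be repaired using only its own atoms.

**LEMMA 3.4.** *If we add to a timely plan all atoms assigned to overloaded nodes, the resulting plan has load at most $(1+65\delta)k$.*

**Tokens.** Finally, each rectangle is represented by a random number of *tokens*, where each token stands for a fixed amount of space. The dynamic program remembers only the tokens. By Lemma 3.2, few are needed at any one time.

**LEMMA 3.5.** *For the offset of Lemma 3.3(b), the algorithm finds a timely plan $Y$ with*
$$w(Y)+\sum_{v\text{ overloaded}}W_v\le w(Y^*)+6\epsilon\,\mathsf{OPT}.$$

### 3.2 Algorithm

**Step (i): Anchors.** Scan the input while maintaining a current batch for each color. Add each arriving element to the current batch of its color. If it is the last element of that color, close the batch.

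While the current batches contain more than $2K$ elements in total, raise a price continuously. Each current batch pays at a rate equal to its size, and is closed when its total payment reaches the weight of its color. The last ranks of the closed batches form $A$.

We also regard rank $0$ as an anchor of every color, and we write $p^+$ for the anchor following $p$.

**Step (ii): Radii.** Let $h$ be the least integer with $2^h>K$, and put $R=\lceil\log(h+1)\rceil$. All anchors $0<p<n_c$ perform simultaneous binary searches, starting from $\mathit{lo}=-1$ and $\mathit{hi}=h$.

In each of $R$ rounds, an anchor with $\mathit{hi}-\mathit{lo}>1$ tests $j=2^{\mathit{mid}}$, where $\mathit{mid}=\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$. It submits a request with start $a(p)$, height $j$ and weight $w_c$. Apply Lemma 2.3 to the requests of the round with capacity $2RK/\epsilon$. The test is *accepted* if its deadline is at least
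$$f(p,j)=a(\min\{p+j,p^+\}).$$
In that case set $\mathit{lo}=\mathit{mid}$. Otherwise the test is *rejected*, and we set $\mathit{hi}=\mathit{mid}$.

At the end, let $\rho(p)=2^{\mathit{hi}}$, and let $\rho(0)=1$. An anchor is *sure* if it equals $n_c$ or has $\rho(p)=1$.

**Step (iii): Segments.** For a rank $b\ge1$, define
$$\ell(b)=b-\max\{p: p<n_c\text{ is an anchor and }p+\rho(p)\le b\},\qquad z(b)=b+\ell(b)/\delta^2.$$
The *zone* of $b$ is the rank interval $(b,z(b)]$.

Between consecutive sure anchors $\sigma<\sigma'$, select disjoint zones greedily, starting with $z_0=\sigma$. Given $z_{m-1}$, let $b_m$ minimize $z(b)$ over $b\in(z_{m-1},\sigma']$. If this range is empty or the minimum exceeds $\sigma'$, stop without defining $b_m$. Otherwise set $z_m=z(b_m)$.

Let $L=1/\epsilon$. The rest of the algorithm is run for each offset $\theta\in\{0,\dots,L-1\}$. The ranks $b_m$ with $m\equiv\theta\pmod L$ are the *boundaries*. Splitting each color after every boundary and every sure anchor gives the segments. Put
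$$C=\frac{72R^2}{\epsilon\delta}\,(2/\delta^2)^{L+1}.$$

**Step (iv): Atoms and plans.** Divide a segment with last rank $b$ into atoms, working backwards from $b$. The atom with last rank $q$ has $1+\lfloor\delta(b-q)/C\rfloor$ elements, or fewer if the segment is exhausted. Thus
$$|\alpha|-1\le\delta(b-q)/C. \tag{3.1}$$
Let $P$ be the largest number of atoms in a segment. Put $H=\lceil\log n\rceil+1$ and $\Gamma=(H+1)P$.

A plan $Y$ is a set of *chosen* atoms, and $w(Y)$ is their total weight. An atom $\alpha$ with last rank $q$, in a segment with last rank $b$, gets a rectangle of height $|\alpha|$ on the time interval $[a(q),f)$. The end $f$ is defined as follows.

- If the segment has a chosen atom at or after $\alpha$, let $j$ be the last rank of the first such atom. Then $f=a(j)-(j-q)$.
- Otherwise $\alpha$ is *loose*, and $f=a(z(b))$. A plan may leave $\alpha$ loose only if $b$ is a boundary and $b-q<2\ell(b)$.

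The load of a plan is the largest total height of its rectangles at one time. Chosen atoms have empty rectangles, and choosing more atoms only shrinks rectangles. By (3.1),
$$\text{the loose atoms of a segment ending at }b\text{ contain at most }3\ell(b)\text{ elements}. \tag{3.2}$$

Apply Lemma 2.3 to all atoms, with starts $a(q)$, heights $|\alpha|$, weights $w_c$ and capacity $4\Gamma k/\epsilon$. Let $d(\alpha)$ be the resulting deadlines. A plan is timely if $f\le d(\alpha)$ for every atom.

**Step (v): Checkpoints.** Consider the tree of dyadic subintervals of $[1,2^{H-1}]$, which has $H$ levels. The *life* of an atom $\alpha$ is $[s,d(\alpha))$, where $s$ is the arrival time of the first element of its segment. Its *home* is the smallest node that contains its life. An atom with an empty life has an empty rectangle in every timely plan and needs no home. Let $W_v$ be the total weight of the atoms with home $v$.

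Over all plans, the rectangle of an atom has at most $P+1$ distinct start and end times. Place mass $|\alpha|$ at each of them. Using only the masses of atoms with home $v$, divide $v$ into *cells* from left to right. After a cell starts at time $x$, the next cell starts at the first $t$ for which $(x,t]$ has mass greater than $\delta k/H$. We will show that each node has at most $G$ cells, where
$$D=4\Gamma/\epsilon+C+1,\qquad G=1+(P+1)DH/\delta.$$

The *type* of a rectangle with home $u$ is the pair $(u,J)$, where $J$ is the union of the cells of $u$ whose first times lie in the rectangle. For $t\in v$, the pair $(v,t)$ *sees* this type if $u\supseteq v$ and $t\in J$. Let $N_Y(v,t)$ be the total height of the rectangles of $Y$ that $(v,t)$ sees.

The pair $(v,t)$ is a *checkpoint* if $t$ starts a cell of $v$ or of an ancestor of $v$. For a checkpoint $y=(v,t)$, write $W_y=W_v$. Put $k_1=(1+57\delta)k$. A node is overloaded if $N_Y(y)>(1+4\delta)k_1$ at one of its checkpoints $y$.

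**Step (vi): The token game.** Set
$$\zeta=\frac{\epsilon}{GH\Gamma},\qquad \lambda=\frac3{\delta^2}\lceil\log(1/\zeta)\rceil,\qquad T=6(C+3)\lambda.$$
A player builds a timely plan while holding a bag of at most $T$ tokens, each labeled by a type. At each time $t=1,\dots,2^{H-1}$, the following happens.

1. If a segment begins at $t$, its atoms are processed from last to first. For each atom $\alpha$:
   - The player either chooses $\alpha$ and pays its weight, or leaves it unchosen. The latter is allowed only if the resulting rectangle is permitted in a timely plan.
   - The rectangle of $\alpha$ is now known. If it has a type with nonempty $J$, put $\mu_\alpha=\lambda|\alpha|/k_1$. Independently draw $\xi_\alpha\in\{\lfloor\mu_\alpha\rfloor,\lceil\mu_\alpha\rceil\}$ with mean $\mu_\alpha$, and add $\xi_\alpha$ tokens of this type to the bag.
   - If the new tokens do not all fit, the surplus is dropped. The player then pays a fine of $W_y$ at every checkpoint $y$ that sees the type.
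2. At each checkpoint $y=(v,t)$, the player pays a fine of $W_y$ if $y$ sees more than $(1+\delta)\lambda$ tokens in the bag.
3. Tokens with $\max J=t$ are removed.

A state consists of the position in this process, the most recently chosen atom of the segment being processed (if any), and the bag. By backward induction, compute for each state the minimum expected remaining payment $V$.

Now play the game once, deterministically. For each checkpoint $y$, maintain
$$M_y=\prod_\alpha\frac{(1-\delta)^{\xi_\alpha}}{\mathbb E[(1-\delta)^{\xi_\alpha}]},$$
where the product is over the draws made so far for rectangles that $y$ sees. Define
$$\Psi=(\text{amount paid so far})+V(\text{current state})+\zeta\sum_yW_yM_y.$$
At each decision, make a move that is optimal for $V$. At each draw, take the outcome that gives the smaller value of $\Psi$. Let $Y$ be the resulting plan.

**Step (vii): Output.** Add to $Y$ all atoms whose homes are overloaded. Convert the plan into a schedule using Lemmas 3.3(a), 2.1(a) and 2.2(b). Return the cheapest schedule over all offsets.

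### 3.3 Analysis

**Proof of Lemma 3.1.** An element waiting in $A$ at time $t$ belongs to a current batch at the end of step $t$. Hence $\mathrm{bulk}(A)\le2K$.

Let $\Lambda$ be the total price increase, so the total payment is at least $2K\Lambda$. The batches of $A$ that contain a cut of $X_0$ have total weight at most $\mathsf{OPT}$, and they pay at most that much. Every other batch pays its full weight. Whenever such a batch pays, all its current elements are waiting in $X_0$. By Lemma 2.2(c), these batches pay at most $K\Lambda$ in total. Thus $2K\Lambda\le\mathsf{OPT}+K\Lambda$, and $w(A)\le\mathsf{OPT}+K\Lambda\le2\mathsf{OPT}$. □

We next show that the radii describe a near-optimal solution.

**CLAIM 3.6.** *There is a cut set $X_1\supseteq X_0$ of cost at most $(1+\epsilon)\mathsf{OPT}$ that contains every nonzero sure anchor. Moreover, for every rank $b$, the batch of $X_1$ containing $b$ has fewer than $2\ell(b)$ ranks that are at most $b$.*

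*Proof.* Say that $X_0$ *bridges* $(p,j)$ if the ranks $p-j+1,\dots,p+j$ exist and lie in one batch. In that case $j$ elements of this color are waiting throughout $[a(p),f(p,j))$. These intervals are disjoint for different anchors of one color. Hence the bridged tests of a round have total height at most $K$ at every time.

Apply Lemma 2.3(b), with end $f(p,j)$ for each bridged test and end $a(p)$ for the others. The tests of a round that are bridged but rejected have weight at most $\frac{\epsilon}{2R}w(A)\le\epsilon\,\mathsf{OPT}/R$. Also, $(p,2^h)$ is never bridged, since $2^h>K$.

Obtain $X_1$ by adding every anchor $p$ for which $(p,\rho(p))$ is bridged. Each such pair was rejected in some round, so the added cost is at most $\epsilon\,\mathsf{OPT}$. No batch of $X_1$ contains both $p-\rho(p)+1$ and $p+\rho(p)$. For $p>0$ and $\rho(p)=1$, this says that $p$ is a cut.

Finally, let $p=b-\ell(b)$. Since $p+\rho(p)\le b$, the batch containing $b$ starts after rank $p-\rho(p)+1$. It therefore has at most $\ell(b)+\rho(p)-1<2\ell(b)$ ranks up to $b$. □

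**Proof of Lemma 3.2.** Fix $t$. For a color $c$, let $i$ be the number of arrived elements and let $p$ be the largest anchor with $p\le i$. If $i$ is a sure anchor, then $F_c(t)=0$, and we put $u_c=0$. Otherwise put $u_c=\max\{i-p,\rho(p)\}$.

We first bound $\sum_cu_c$. If $i-p\ge\rho(p)/2$, then $u_c$ is at most twice the number of elements of color $c$ waiting in $A$. These colors contribute at most $4K$.

For every other color with $u_c>0$, we have $u_c=\rho(p)\ge2$. The test $\rho(p)/2$ was accepted in some round, and $a(p)\le t<f(p,\rho(p)/2)$. By Lemma 2.3(a), these colors contribute at most $2R\cdot2RK/\epsilon$. Therefore
$$\sum_cu_c\le 8R^2K/\epsilon=72R^2k/(\epsilon\delta).$$

It remains to show that $F_c(t)\le(2/\delta^2)^{L+1}u_c$. Let $\sigma<i<\sigma'$ be the surrounding sure anchors, and let $m$ be the last index with $z_m<i$. Put $x_j=p+(2/\delta^2)^ju_c$. We claim that whenever $x_j\le\sigma'$, the value $z_{m+j}$ is defined and is less than $x_j$.

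For $j=0$ this holds because $x_0\ge i$. For $j\ge1$, the rank $x_{j-1}$ is a candidate for $b_{m+j}$ by induction. Since $x_{j-1}\ge p+\rho(p)$, we have $\ell(x_{j-1})\le x_{j-1}-p$. Hence
$$z(x_{j-1})\le p+(1+1/\delta^2)(x_{j-1}-p)<x_j\le\sigma',$$
which proves the claim.

If $x_{L+1}\le\sigma'$, then $b_{m+2},\dots,b_{m+L+1}$ all lie between $i$ and $x_{L+1}$, and one of them is a boundary. Otherwise $\sigma'<x_{L+1}$. In both cases the segment containing $i$ ends before $x_{L+1}$. This proves $\sum_cF_c(t)\le Ck$.

To count segments, associate each $b_m$ with the anchor $b_m-\ell(b_m)$. Among the ranks associated with one anchor, $\ell$ more than doubles from each to the next, because the zones are disjoint. So an anchor has at most $H$ associated ranks, and color $c$ has at most $(H+1)|A_c|$ segments. The atoms have total weight at most $\Gamma w(A)\le2\Gamma\,\mathsf{OPT}$. □

**Proof of Lemma 3.3.** (a) Cut at the last rank of each chosen atom. This is a cut set, because the last atom of a color cannot be loose. Fix a time $t$ and a color $c$. Suppose that $i$ elements of the color have arrived and the last $Q$ of them are pending. Classify the pending elements by the last ranks $q$ of their atom and $b$ of their segment.

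- Those with $q>i$ lie in one atom. By (3.1), there are at most $\delta F_c(t)/C$ of them.
- Consider those in loose atoms with $z(b)\le i$. The entire zone of each such $b$ is pending. The zones are disjoint, so the values $\ell(b)$ sum to at most $\delta^2Q$. By (3.2), there are at most $3\delta^2Q$ such elements.
- Every other pending element belongs to an atom whose rectangle contains $t$. Indeed, rank $q$ is pending by the suffix property, and the rectangle ends either at its ready time or at $a(z(b))>t$.

Summing over colors and using Lemma 3.2 proves (a).

(b) Form $X_2$ by adding to $X_1$ every boundary whose zone contains a cut of $X_1$. Each cut lies in at most one of the greedily selected zones. Averaging over offsets, some offset has $w(X_2)\le(1+\epsilon)w(X_1)$. Since $X_2\supseteq X_0$, its load is at most $k$.

Define a plan $Y_1$ as follows. Choose the last atom $\{b\}$ of a segment if $b$ is a cut of $X_2$. Choose any other atom, with last rank $q$, if $X_2$ has a cut in $[q,q')$, where $q'$ is the last rank of the next atom. Then $w(Y_1)\le w(X_2)\le(1+\epsilon)^2\mathsf{OPT}$.

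If an atom is not loose, its rectangle ends no later than $r_{X_2}(q)$. If it is loose, then $X_2$ has no cut in $[q,b]$. By Claim 3.6, $b$ is then a boundary and $b-q<2\ell(b)$, so $Y_1$ is a valid plan. In this case $X_2$ also has no cut in the zone of $b$, by construction.

Fix $t$. First consider the atoms whose last elements are pending in $X_2$. Let $Q_c$ be the number of pending elements of color $c$. All these atoms of color $c$, except possibly the earliest, consist entirely of pending elements. For the earliest we have $b-q\le Q_c+F_c(t)$. By (3.1), their total height over all colors is at most
$$\sum_c\big(Q_c+\delta(Q_c+F_c(t))/C\big)\le(1+2\delta)k.$$

Any other rectangle containing $t$ belongs to a loose atom with $r_{X_2}(q)\le t<a(z(b))$. The batch containing $q$ includes the zone of $b$. By Lemma 2.2(c), its last element arrives during $(t,t+K]$. So each element of the zone is either waiting at $t$ or arrives during $(t,t+K]$. These zones have total length at most $2K$. By (3.2), the corresponding rectangles have total height at most $6\delta^2K=54\delta k$. Hence $\mathrm{load}(Y_1)\le(1+56\delta)k\le2k$.

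By Lemmas 2.3(b) and 3.2, the atoms whose rectangles exceed their deadlines have weight at most
$$\frac{2k}{4\Gamma k/\epsilon}\cdot2\Gamma\,\mathsf{OPT}=\epsilon\,\mathsf{OPT}.$$
Choosing these atoms as well gives the required timely plan $Y^*$. □

We now bound the number of cells. By Lemma 3.2 and (3.1), at every time $t$,
$$\text{the atoms with }a(q)>t\text{ whose segments have begun have total size at most }(C+1)k. \tag{3.3}$$
Together with Lemma 2.3(a), this shows that the atoms whose lives contain $t$ have total size at most $Dk$.

The lives of all atoms with home $v$ share a time: the last time of the left child of $v$, or the only time of $v$ if it is a leaf. The total mass at $v$ is therefore at most $(P+1)Dk$. It follows that $v$ has at most $G$ cells and at most $GH$ checkpoints. Lemma 3.2 now gives
$$\zeta\sum_yW_y\le2\epsilon\,\mathsf{OPT}. \tag{3.4}$$

**Proof of Lemma 3.4.** Let $t$ lie in a cell of $u$ that starts at $x$. A rectangle with home $u$ that contains exactly one of $x$ and $t$ starts or ends in $(x,t]$. Such rectangles have total height at most $\delta k/H$. Summing over nodes $u\supseteq v$, we obtain, for every timely plan $Y$ and every $t\in v$,
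$$\big|N_Y(v,t)-(\text{height at }t\text{ of the rectangles whose homes contain }v)\big|\le\delta k. \tag{3.5}$$
Also, $N_Y(v,t)$ equals its value at the last checkpoint of $v$ at or before $t$.

Now fix $t$. After the repair, every rectangle containing $t$ has a home that contains $t$ and is not overloaded. If there is such a node, let $v$ be the smallest one. All these homes contain $v$, and the repair only shrinks rectangles. By (3.5), the height at $t$ is at most $(1+4\delta)k_1+\delta k\le(1+65\delta)k$. □

**Proof of Lemma 3.5.** We first bound the initial value of $V$ by considering a player who follows $Y^*$ regardless of the draws. For this player, the number of tokens generated by any fixed set of atoms is a sum of independent $0/1$ variables.

By (3.5), $N_{Y^*}(v,t)\le k_1$ for all $v$ and $t\in v$. Hence a checkpoint sees at most $\lambda$ generated tokens in expectation. By Theorem A.1, it incurs the fine of item 2 with probability at most $e^{-\delta^2\lambda/3}\le\zeta$.

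Next consider dropped tokens. Let $S_t$ count the tokens, dropped or not, that are generated by time $t$ and have $\max J\ge t$. Their rectangles are of three kinds:

- Those with $t\in J$ have total height at most $k_1$.
- Those with $t<\min J$ that contain $t$ have total height at most $k_1$.
- The rest start after $t$ and, by (3.3), have total height at most $(C+1)k$.

Thus $\mathbb E S_t\le(C+3)\lambda=T/6$. An atom $\alpha$ processed at time $t$ loses a token only if $\xi_\alpha\ge1$ and $S_t-\xi_\alpha+\lfloor\mu_\alpha\rfloor\ge T$. These two events are independent, so by Theorem A.1 the probability is at most $\mu_\alpha2^{-T}$. The expected number of fines for dropped tokens at one checkpoint is therefore at most $\lambda2^{-T}\le\zeta$.

Initially every $M_y$ equals $1$. By (3.4), the initial potential satisfies
$$\Psi\le w(Y^*)+3\zeta\sum_yW_y\le w(Y^*)+6\epsilon\,\mathsf{OPT}.$$

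Now consider the algorithm's play. Optimal moves and deterministic steps leave $\Psi$ unchanged. At a draw, the amount paid plus $V$ is unchanged in expectation, and so is every $M_y$. Hence one of the outcomes does not increase $\Psi$. The displayed bound therefore still holds at the end, when
$$\Psi=w(Y)+(\text{all fines})+\zeta\sum_yW_yM_y.$$

Let $v$ be overloaded, and let $y=(v,t)$ be a checkpoint that witnesses this. If a fine was paid at $y$, that fine covers $W_v$. Otherwise no token seen by $y$ was dropped. Every such token is generated no later than time $\min J\le t$, so all of them are in the bag when $y$ is examined. The rectangles seen by $y$ thus satisfy
$$\sum\xi_\alpha\le(1+\delta)\lambda\qquad\text{and}\qquad\sum\mu_\alpha>(1+4\delta)\lambda.$$
For each of them,
$$\mathbb E[(1-\delta)^{\xi_\alpha}]=(1-\delta)^{\lfloor\mu_\alpha\rfloor}\big(1-\delta(\mu_\alpha-\lfloor\mu_\alpha\rfloor)\big)\le e^{-\delta\mu_\alpha}.$$
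Using $1-\delta\ge e^{-\delta-\delta^2}$, we obtain
$$M_y\ge\exp\big(\delta(1+4\delta)\lambda-(\delta+\delta^2)(1+\delta)\lambda\big)\ge e^{\delta^2\lambda}\ge1/\zeta.$$
So the term $\zeta W_yM_y$ covers $W_v$. Different nodes have different checkpoints, and the lemma follows. □

**Proof of Theorem 1.1.** By Lemmas 3.4 and 3.3(a), every offset gives a cut set of load at most
$$\frac{(1+66\delta)k}{1-3\delta^2}\le(1+67\delta)k\le2k.$$
Lemmas 2.1(a) and 2.2(b) turn it into a schedule of the original instance with buffer size at most $(1+68\delta)k$. By Lemmas 3.3(b), 3.5 and 2.2(a), the cheapest of these schedules costs at most $(1+10\epsilon)\mathsf{OPT}_k$.

For the running time, let $\Delta$ denote a factor of the form $(1/\delta)^{O(1/\epsilon)}$, possibly different at each occurrence. We have $R=O(\log\log(n/\delta))$, so $C\le\Delta(\log\log n)^2$. As the atoms of a segment are formed, $b-q$ increases from $0$ to $1$ and then grows by a factor of at least $1+\delta/C$ per atom. Hence $P=O((C/\delta)\log n)$. It follows that $P,\Gamma,G\le\Delta(\log n)^{O(1)}$, and that
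$$\lambda\le\Delta\log\log n,\qquad T\le\Delta(\log\log n)^3.$$

If a token of type $(u,J)$ is in the bag at time $t$, then $u$ contains both its generation time and $\max J$. Hence $u$ contains $t$. Only $HG^2$ types are therefore possible at time $t$, and the number of possible bags is at most
$$(HG^2+1)^T\le\exp(\Delta(\log\log n)^4).$$
The game has $O(n)$ positions, with at most $P+1$ values for the most recently chosen atom. So the backward induction takes the claimed time.

On each level of the tree, the checkpoints that see a given type form an interval in time order. Prefix sums give the fines for dropped tokens. One balanced tree per level, supporting range multiplication and range sums, maintains $\sum_yW_yM_y$ with $O(\log^2n)$ operations per draw. The remaining steps take time $n\Delta(\log n)^{O(1)}$, using heaps and, in Step (iii), suffix minima. Each price event and each draw multiplies the common denominator by a factor of polynomial length, so all numbers have polynomial length.

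Finally, run the algorithm with $1/\lceil10/\epsilon\rceil$ and $1/\lceil100/\delta\rceil$ in place of the given $\epsilon$ and $\delta$. □

## 4 Weighted Reordering Buffer without Extra Space

To prove Theorem 1.2, we run the scheme with a slightly smaller buffer and show that this rarely changes the optimum much. We need the following bound. A sharper logarithmic bound appears in [10], but this one follows directly from our construction.

**LEMMA 4.1.** *For $1\le k\le n$, we have $\mathsf{OPT}_{\lfloor k/4\rfloor}\le(\log n)^{O(1)}\mathsf{OPT}_k$.*

*Proof.* Perform Steps (i)–(iv) with $\epsilon=1/2$, $\delta=1/100$ and any offset, and choose every atom. This plan has load $0$. By Lemma 3.2, it costs at most $2\Gamma\,\mathsf{OPT}_k$, where $\Gamma=(\log n)^{O(1)}$. By Lemmas 3.3(a), 2.1(a) and 2.2(b), it gives a schedule with buffer size at most $3\delta k\le k/4$. □

**Proof of Theorem 1.2.** If $k\ge n$, sorting by color is optimal. Otherwise let
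$$\delta=\min\{1/4,(\log n)^{-2c_0\epsilon}\},\qquad k'=k-\lfloor\delta k\rfloor,$$
and apply Theorem 1.1 with buffer size $k'$ and parameters $\epsilon/3$ and $\delta$. Since $(1+\delta)k'<k+1$, the schedule is $k$-feasible. If $c_0$ is small enough, then $(1/\delta)^{O(1/\epsilon)}=O_\epsilon(\sqrt{\log n})$, so the running time is $n^{1+o(1)}$.

Fix $N$. Put $s=\lfloor2\delta N\rfloor\le N/2$ and $g(j)=\ln\mathsf{OPT}_j$, and note that $g$ is nonincreasing. For $k\in[N,2N)$, the algorithm pays at most $(1+\epsilon/3)\mathsf{OPT}_{k-s}$. It can therefore exceed $(1+\epsilon)\mathsf{OPT}_k$ only if
$$g(k-s)-g(k)>\ln(1+\epsilon/3).$$
When these differences are summed, each one-step decrease of $g$ is counted at most $s$ times. Applying Lemma 4.1 with buffer size $\min\{2N,n\}$ gives
$$\sum_{k=N}^{2N-1}\big(g(k-s)-g(k)\big)\le s\big(g(N-s)-g(2N)\big)=O(\delta N\log\log n).$$
The number of exceptional values is thus $O(\delta N\log\log n/\epsilon)=O_\epsilon(N/(\log n)^{c_0\epsilon})$. □

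## References

[1] A. Aboud. Correlation clustering with penalties and approximating the reordering buffer management problem. Master's thesis, Technion, 2008.

[2] A. Adamaszek, A. Czumaj, M. Englert, and H. Räcke. Almost tight bounds for reordering buffer management. In *STOC*, 2011.

[3] Y. Asahiro, K. Kawahara, and E. Miyano. NP-hardness of the sorting buffer problem on the uniform metric. *Discrete Applied Mathematics*, 160:1453–1464, 2012.

[4] N. Avigdor-Elgrabli, S. Im, B. Moseley, and Y. Rabani. On the randomized competitive ratio of reordering buffer management with non-uniform costs. In *ICALP*, 2015.

[5] N. Avigdor-Elgrabli and Y. Rabani. A constant factor approximation algorithm for reordering buffer management. In *SODA*, 2013.

[6] N. Avigdor-Elgrabli and Y. Rabani. An optimal randomized online algorithm for reordering buffer management. In *FOCS*, 2013.

[7] N. Bansal, A. Chakrabarti, A. Epstein, and B. Schieber. A quasi-PTAS for unsplittable flow on line graphs. In *STOC*, 2006.

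[8] S. Barman, S. Chawla, and S. Umboh. A bicriteria approximation for the reordering buffer problem. In *ESA*, 2012.

[9] H.-L. Chan, N. Megow, R. Sitters, and R. van Stee. A note on sorting buffers offline. *Theoretical Computer Science*, 423:11–18, 2012.

[10] M. Englert and M. Westermann. Reordering buffer management for non-uniform cost models. In *ICALP*, 2005.

[11] F. Grandoni, T. Mömke, and A. Wiese. A PTAS for unsplittable flow on a path. In *STOC*, 2022.

[12] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32:130–136, 1985.

[13] S. Im and B. Moseley. New approximations for reordering buffer management. In *SODA*, 2014.

[14] S. Im and B. Moseley. Weighted reordering buffer improved via variants of knapsack covering inequalities. In *ICALP*, 2015.

[15] H. J. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer, second edition, 2001.

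[16] M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

[17] H. Räcke, C. Sohler, and M. Westermann. Online scheduling for sorting buffers. In *ESA*, 2002.

[18] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 37:130–143, 1988.

[19] N. E. Young. On-line file caching. *Algorithmica*, 33:371–383, 2002.

## A Concentration Inequalities

We use two standard Chernoff bounds; see [16, Chapter 4].

**THEOREM A.1.** *Let $S$ be a sum of independent $0/1$ random variables with $\mathbb ES\le\mu$. Then $\Pr[S\ge(1+\delta)\mu]\le e^{-\delta^2\mu/3}$ for $0<\delta\le1$, and $\Pr[S\ge T]\le2^{-T}$ for $T\ge6\mu$.*
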